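# Differential Privacy for Black-Box Analyses at Near-Optimal Cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A privacy wrapper runs an untrusted script on personal data and must give a differentially private answer whatever the script does. Kohli and Laskowski proved that their wrapper TAHOE has this property. Let $\Lambda=\epsilon^{-1}\ln(1/\delta)$. On data with $f$ distinct values, TAHOE executes the script up to $\binom{f+\Theta(\Lambda)}{f}$ times, and on Lipschitz scripts it needs $\Theta(\Lambda)$ times the noise of the Laplace mechanism.

We prove the same privacy guarantee for a new wrapper, SHASTA, and extend it to $\delta=0$. For any $\rho\ge5$ and any output dimension, SHASTA answers a Lipschitz script with $\rho$ times the noise of the Laplace mechanism. It uses $(1+f/(\rho\Lambda))^{O(\Lambda)}\le e^{O(f/\rho)}$ executions, up to logarithmic factors and a polynomial in $f$. A lower bound for all black-box wrappers shows that this exponent is optimal up to a constant factor. On a fixed alphabet, the number of executions falls from order $\Lambda^f$ to order $\log\Lambda$.

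## KEYWORDS

Differential Privacy, Privacy Wrappers, Untrusted Code, Query Complexity

## 1 INTRODUCTION

Suppose that a hospital holds a table of patient records, and an outside researcher sends it a script. The hospital cannot audit the code, but it can run the script in a sandbox on inputs of its choice. Kohli and Laskowski [12] showed that this access is enough to protect the patients. Their main theorem states that a *privacy wrapper* called TAHOE is $(\epsilon,\delta)$-differentially private for every script.

The hospital pays for this guarantee in two ways. TAHOE may run the script on every subset that omits up to about $\Lambda=\epsilon^{-1}\ln(1/\delta)$ rows. It also adds about $\Lambda$ times the noise that a trusted script would need. For real-valued scripts, Linder, Raskhodnikova, Smith, and Steinke [14] reduced the noise to a constant multiple, but their wrapper still examines all of these subsets. Both wrappers are slow when the privacy parameters are strict, even if the rows take few values. We are led to the following question:

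> For a given amount of noise, how many times must a privacy wrapper execute an untrusted script?

### 1.1 Considerations for Skipping Subsets

One might try to test the script on a few random large subsets and answer if the results agree. A script that reports whether a target is present will usually pass such a test, since the target is rarely deleted. Deleting each row in turn catches this script. The researcher can then ask whether *either* of two targets is present, and the outcome of the test itself leaks information.

The general obstacle concerns two datasets that differ in $t$ rows. If the wrapper's runs on them have no input in common, a single script can tell the two runs unrelated stories. Nearby datasets must therefore share inputs, although neither run knows the other dataset.

### 1.2 Motivating a Sparse Privacy Wrapper

SHASTA rests on two ideas.

**1.2.1 Share approximate intersections.** The privacy proof for TAHOE compares two subsets through their intersection. We replace the intersection by a somewhat smaller subset, which we call a *probe*. If the intersection omits $d$ rows, the probe may omit $Kd$ rows, for a parameter $K>1$. One probe can then stand in for many subsets. We generate probes by deleting a geometric number of copies of each value. This distribution keeps its form when restricted to a subset, so neighboring datasets can choose their probes consistently.

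**1.2.2 Charge for each trimmed row.** A probe with more rows missing says less about the answer, so we give it proportionally more tolerance. The wrapper may discard inconvenient probes by trimming rows, at a fixed price per row. Any one individual can be removed at that price, which limits their influence. Heavy trimming is so expensive that it can be ignored, in any output dimension.

### 1.3 Summary of Results

Call a script $\Delta$-*Lipschitz* if adding or removing a row changes its output by at most $\Delta$ in the L1 norm. Replacing a row can then change it by $2\Delta$, so the Laplace mechanism [7] uses scale $2\Delta/\epsilon$. A wrapper has *noise ratio* $\rho$ if it uses scale $2\rho\Delta/\epsilon$.

Theorem 1 shows that SHASTA (**SHA**red **S**ubsets, **T**est, **A**nswer) imposes $(\epsilon,\delta)$-differential privacy on any alphabet. Like TAHOE, it handles vector outputs and runs the script only on subsets of the data. For an honest script, it returns the value on the *full* dataset plus Laplace noise, and it never withholds an answer.

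For data with $f$ distinct values, the cost is governed by

$$\Psi=\Big(1+\frac{f}{\rho\Lambda}\Big)^{\Lambda}\le e^{f/\rho},$$

where $\Lambda=\infty$ and $\Psi=e^{f/\rho}$ if $\delta=0$. SHASTA uses $\Psi^{O(1)}$ executions, up to logarithmic factors and a polynomial in $f$. Theorem 2 shows that $\Psi^{\Omega(1)}$ are necessary, even for adaptive wrappers that may run the script on invented data.

**Table 1: Wrappers for Lipschitz scripts on $N$ rows with $f$ possible values**

| Wrapper | Output | Subsets only | Allows $\delta=0$ | Noise ratio | Executions |
|---|---|---|---|---|---|
| Jha–Raskhodnikova [11] | real | no | yes | $1$ | $O((\log N+1)^f)$ |
| Cummings–Durfee [6] | real | yes | yes | $1$ | up to $(1+N/f)^f$ |
| TAHOE [12] | vector | yes | no | $\Theta(\Lambda)$ | $\binom{f+O(\Lambda)}{f}$ |
| Subset-Extension [14] | real | yes | no | $O(1)$ | $\binom{f+O(\Lambda)}{f}$ |
| SHASTA, grid probes | vector | yes | yes | $5$ | $2^{O(f)}\log\min(\Lambda,N)$ |
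| SHASTA | vector | yes | yes | any $\rho\ge5$ | $\Psi^{O(1)}\,\mathrm{poly}(f,\log\min(\Lambda,N))$ |

With grid probes, the total runtime is also single-exponential in $f$ (Proposition 2). For real-valued scripts, SHASTA achieves any ratio $\rho>1$, with an exponential whose base is arbitrarily close to $\rho/(\rho-1)$. Theorem 3 shows that, for small $\epsilon$, no wrapper using only subsets has a base below $1/(\rho-1)$.

## 2 RELATED WORKS

Earlier wrappers follow three strategies: filtering, searching through large subsets, and aggregating over subsamples.

In the filtering strategy, the script is locally corrected to a Lipschitz function. Jha and Raskhodnikova [11] introduced this approach. Their filter already relies on pairs of inputs sharing an intermediate point. Lange et al. [13] gave filters for bounded ranges. From these they obtained a wrapper with noise ratio $O(\log(Nf))$ and $f^{\tilde O(\epsilon^{-1}\log(Nf))}\,\mathrm{polylog}(N/\delta)$ executions. Filters for unbounded ranges need $2^{\Omega(f)}$ lookups [2, 13]. This does not bound the cost of wrappers, which need not be built from filters.

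The subset strategy includes [6, 12, 14] and, for monotone functions, the shifted inverse mechanism [8]. The noise ratio quoted for TAHOE follows the analysis in [14]. That paper also proves a lower bound of the form $N^{\Omega(\Lambda)}$ for large datasets with distinct rows. It is the closest work to ours. At a constant noise ratio we match its exponent in that regime, and we determine the exponent for smaller alphabets and larger ratios. Afzali, Ashtiani, and Smith [1] treat vector outputs without a claimed sensitivity. Their guarantee concerns a convex hull, and the number of rows they delete grows with the output dimension.

The aggregation strategy began with Nissim, Raskhodnikova, and Smith [16]. Steinke and Steinke [17] use covering designs to trade executions against sample size, and Brown et al. [5] obtain efficient versions for monotone statistics. Their guarantees concern the statistic on smaller samples, whereas ours concern the full dataset. On a finite alphabet, one can also run the script once on a noisy histogram. The error is then $O(f\Delta/\epsilon)$, which corresponds to the end $\rho\approx f$ of our trade-off.

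Several of our ingredients are borrowed. Our probes are a multiscale relative of the covering designs in [17] and of sparse covers of doubling metrics, which have a similar trade-off [9]. We select them by correlated sampling [4]. Taking a maximum over subsets and then minimizing over deletions follows the monotonization method of [8, 14]. Our vector output is an exponential mechanism [15] that extends a density pointwise and renormalizes it, as in [3]. Our lower bounds use cone-shaped scripts and group privacy, in the spirit of [13, 14].

## 3 PRELIMINARIES

We use the model of [12]. A dataset is a finite multiset over an alphabet $\mathbb D$. Inclusion, union, and intersection respect multiplicities. The private dataset has a public size $N\ge1$. Two datasets of size $N$ are *neighbors* if they differ by the replacement of one row. We write $f(X)$ for the number of distinct values in $X$, and we call $d(X)=N-|X|$ the *depth* of $X$.

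A *script* is a function $R$ from datasets to $\mathbb R^k\cup\{\perp\}$, where $\perp$ denotes failure to answer. A randomized script is handled by fixing its coins in advance. A *wrapper* $W$ receives a dataset and has oracle access to $R$. Each oracle call is an *execution*. The researcher sees only the final output.

**Definition 1.** $W$ *imposes $(\epsilon,\delta)$-differential privacy* if, for all scripts $R$, neighbors $D,D'$, and measurable $E\subseteq\mathbb R^k\cup\{\perp\}$,
$$\mathbb P(W(D,R)\in E)\le e^\epsilon\,\mathbb P(W(D',R)\in E)+\delta .$$

All norms are L1 norms. The distribution $\mathrm{Lap}(v,\lambda)$ has density $(2\lambda)^{-k}e^{-\|y-v\|/\lambda}$. The following isodiametric inequality keeps our bounds independent of $k$.

**Lemma 1.** *Let $h:\mathbb R^k\to(-\infty,\infty]$ be measurable, with $h(y)+h(y')\ge\|y-y'\|/\lambda$ for all $y,y'$. Then $(2\lambda)^{-k}\int e^{-h}\le1$.*

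*Proof.* The Prékopa–Leindler inequality (see [10]) concerns nonnegative measurable functions with $g((y+z)/2)\ge\sqrt{u(y)v(z)}$ for all $y,z$. It states that $\int g\ge(\int u\int v)^{1/2}$. Apply it to $u(y)=e^{-h(y)}$, $v(z)=e^{-h(-z)}$, and $g(x)=e^{-\|x\|/\lambda}$. □

## 4 ALGORITHM DESCRIPTION: SHASTA

SHASTA takes privacy parameters $\epsilon>0$ and $0\le\delta\le1$, a noise scale $\lambda>0$, a tolerance $\alpha>0$, and a stretch $K>1$. It has the two modes shown in Table 2. In both modes,

$$\theta=\frac{\delta}{2+2e^\epsilon},\qquad a=2\alpha+\eta,\qquad L=\min\{2M,N\},\qquad w(X)=\Big\lceil\frac{d(X)}K\Big\rceil .$$

Here $a$ is the price of trimming a row, and $M$ is the largest number of rows trimmed. If $\delta=0$, then $\theta=0$ and $M=N$.

**Table 2: Description of Parameters**

| Mode | Requires | $\eta$ | $M$ |
|---|---|---|---|
| Vector | $\alpha<\epsilon/4$ | $\epsilon/2-2\alpha$ | $\min\{N,\lceil2\eta^{-1}\ln(1/\theta)\rceil\}$ |
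| Scalar | $k=1$ and $\alpha<\epsilon/2$ | $\epsilon/2-\alpha$ | $\min\{N,\lceil10\epsilon\eta^{-2}\ln(1/\theta)\rceil\}$ |

Accuracy will depend on the following condition.

**Definition 2.** (Calm Script) $R$ is *calm at $D$* if every $X\subseteq D$ with $d(X)\le KL$ satisfies $R(X)\ne\perp$ and
$$\|R(X)-R(D)\|\le\alpha\lambda\,w(X).\tag{1}$$

The stability condition of [12] bounds the distance between any two outputs by $\alpha\lambda$. Imposed down to depth $KL$, it implies calmness. A $\Delta$-Lipschitz script is calm at every dataset once $\alpha\lambda\ge K\Delta$.

### 4.1 Shared Probes

**Definition 3.** (Probe System) A *probe system* on a finite multiset $A$ assigns a family $P(S)$ to each $S\subseteq A$ with $0\le d(S)\le L$. The members of $P(S)$ are subsets of $S$ of depth at most $KL$, and:

- (P1) if $S\subseteq S'$, then $P(S)\subseteq P(S')$;
- (P2) some $X\in P(S)$ has $d(X)\le K\,d(S)$.

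We construct a random probe system. For $0<p<1$, let $\mathcal G_{p,A}$ be the distribution of the following subset of $A$. For each value in $A$, independently draw an integer $J\ge0$ with $\mathbb P(J\ge j)=p^j$. Delete $J$ copies of that value, or all copies if there are fewer than $J$. Multiplying over the values gives

$$\mathcal G_{p,A}(X)=p^{|A|-|X|}(1-p)^{f(X)} .$$

Consequently,

$$\mathcal G_{p,A}(X)=p^{|A|-|T|}\,\mathcal G_{p,T}(X)\qquad\text{for }X\subseteq T\subseteq A.\tag{2}$$

The *$p$-stream* is an infinite sequence of independent draws from $\mathcal G_{p,A}$. Streams for different $p$ are independent, and only finitely many draws will be needed.

For $T\subseteq A$ with $0\le d(T)\le L$, define a subset $\pi(T)$ as follows. If $T=\emptyset$ or $d(T)=0$, put $\pi(T)=T$. Otherwise:

1. Let $g=f(T)$ and $r=\lfloor Kd(T)\rfloor$, and let $g'$ be the least power of two with $g'\ge g$.
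2. Let $\mu(T)$ be the least number of the form $2^{j/g'}$, $j\in\mathbb Z$, that is at least $r/g$. Put $p(T)=\mu(T)/(1+\mu(T))$.
3. Let $\pi(T)$ be the first member $X$ of the $p(T)$-stream with $X\subseteq T$ and $d(X)\le r$.

Such a member exists almost surely, because $T$ itself qualifies. Finally, set
$$P(S)=\{\pi(T):T\subseteq S,\ d(T)\le L\}.$$

**Proposition 1.** *This is a probe system on $A$. For $D\subseteq A$, its restriction to subsets of $D$ has the same distribution as the system constructed directly on $D$.*

*Proof.* The depth bound and (P1) hold by construction, and $\pi(S)$ witnesses (P2). Now remove from each stream all members not contained in $D$. By (2), the remaining members are independent draws from $\mathcal G_{p,D}$. The removal does not change $\pi(T)$ for $T\subseteq D$, and $p(T)$ does not depend on $A$. □

### 4.2 Trimmed Scores

Fix a probe system. For a function $\varphi:\mathbb R^k\to\mathbb R$, extended by $\varphi(\perp)=+\infty$, define

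$$U(S,\varphi)=a\,d(S)+\max_{X\in P(S)}\big(\varphi(R(X))-\alpha w(X)\big),\qquad V_D(\varphi)=\min_{S\subseteq D,\ d(S)\le M}U(S,\varphi).$$

**Lemma 2.** *Let $D,D'$ be neighbors, and fix a probe system on $D\cup D'$.*

*(a) If $M=N$, or if the minimum defining $V_D(\varphi)$ is attained at depth less than $M$, then $V_{D'}(\varphi)\le V_D(\varphi)+a$.*

*(b) For $S,S'\subseteq D$ of depth at most $M$,*
$$U(S,\varphi)+U(S',\psi)\ge\inf_{v\in\mathbb R^k}\big(\varphi(v)+\psi(v)\big)+\eta\big(d(S)+d(S')\big).$$

*(c) Suppose $|\varphi(y)-\varphi(y')|\le\|y-y'\|/\lambda$ for all $y,y'$. Let $S_0\subseteq D$ have depth $m\le M$, and let $v\in\mathbb R^k$. If every $X\in P(S_0)$ has $R(X)\neq\perp$ and $\|R(X)-v\|\le\alpha\lambda w(X)$, then*
$$\varphi(v)-2\alpha m\le V_D(\varphi)\le\varphi(v)+am .$$

*Proof.* (a) Let $S$ be the minimizer. Then $d(S\cap D')\le\min\{d(S)+1,N\}\le M$, and $P(S\cap D')\subseteq P(S)$. Hence $U(S\cap D',\varphi)\le U(S,\varphi)+a$.

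(b) We have $d(S\cap S')\le\min\{d(S)+d(S'),N\}\le L$. By (P1) and (P2), there is a probe
$$X\in P(S)\cap P(S')\quad\text{with}\quad w(X)\le d(S)+d(S').\tag{3}$$
Use this probe in both maxima, and recall that $a-2\alpha=\eta$.

(c) For $X\in P(S_0)$, we have $|\varphi(R(X))-\varphi(v)|\le\alpha w(X)$. Choosing $S=S_0$ gives the upper bound. For the lower bound, take any admissible $S$ and apply (3) with $S'=S_0$. This gives
$$U(S,\varphi)\ge a\,d(S)+\varphi(v)-2\alpha(d(S)+m)\ge\varphi(v)-2\alpha m.\qquad\square$$

The scores define an unnormalized density $q_D$ on $\mathbb R^k$.

In *vector mode*, let $\varphi_y(v)=\|y-v\|/\lambda$ and put
$$q_D(y)=(2\lambda)^{-k}\exp(-V_D(\varphi_y)).$$

In *scalar mode*, let $G_D^\pm=V_D(v\mapsto\pm v/\lambda)$, $\Gamma_D=G_D^++G_D^-$, and $\kappa=\eta/(4a)$. Let $q_D$ be $e^{-\kappa\Gamma_D}$ times the density of $\mathrm{Lap}(\lambda G_D^+,\lambda)$, with $q_D=0$ if $\Gamma_D=\infty$.

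In both modes, write $q_D(E)=\int_Eq_D$ and $Z_D=q_D(\mathbb R^k)$. Let $\nu_D$ be the measure with density $q_D$ on $\mathbb R^k$ and mass $\theta$ at $\perp$.

### 4.3 The Full Algorithm

> **Algorithm 1: SHASTA**
>
> **Input** (from the data holder): dataset $D$; parameters $\epsilon,\delta,\alpha,K$; a mode.
> **Input** (from the researcher): script $R$; scale $\lambda$.
>
> 1. (*Draw probes*) Construct the probe system of Section 4.1 on $D$.
> 2. (*Execute*) Run $R$ on each $X\in P(D)$. By (P2), this includes $D$.
> 3. (*Test*) If every $X\in P(D)$ has $R(X)\ne\perp$ and satisfies (1), return a sample from $\mathrm{Lap}(R(D),\lambda)$.
> 4. (*Trim*) Otherwise, return a sample from $\nu_D/(Z_D+\theta)$, or return $\perp$ if $Z_D+\theta=0$.

## 5 PRIVACY ANALYSIS OF SHASTA

We can now state our main result.

**Theorem 1.** *For every alphabet and all parameters allowed in Section 4, the following hold.*

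*(a) SHASTA imposes $(\epsilon,\delta)$-differential privacy.*

*(b) If $R$ is calm at $D$, the output has distribution exactly $\mathrm{Lap}(R(D),\lambda)$.*

*(c) Every script is executed only on subsets of $D$ of depth at most $KL$. With $f=f(D)$, the expected number of executions is $O\big(f^{5/2}\log^2(2fL)\,\Phi\big)$, where the implied constant is absolute and*
$$\Phi=\min\left\{\Big(\frac K{K-1}\Big)^{f},\ \frac K{K-1}\Big(1+\frac f{(K-1)L}\Big)^{L}\right\}.$$

Part (b) holds because a calm script passes the test in Step 3. Part (c) is proved in Section 6.

The proof of (a) has three stages. We first couple the runs on two neighbors so that they use the same probes. We then show that their unnormalized densities are close, apart from a small mass caused by heavy trimming. Finally, we check that normalization and the test preserve this closeness.

*Proof of Theorem 1(a).* Fix $R$ and neighbors $D,D'$. By Proposition 1, both runs may take their probes from a single system on $D\cup D'$. It suffices to prove the privacy inequality for each fixed system and then average.

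**Lemma 3.** *There are $b_1,b_2\ge0$, depending only on the parameters, with $b_1+b_2=\epsilon$ such that for all measurable $E\subseteq\mathbb R^k$,*
$$q_D(E)\le e^{b_1}q_{D'}(E)+\theta^2,\qquad Z_D\le e^{b_2}Z_{D'}+\theta^2 .$$
*The same holds with $D$ and $D'$ exchanged.*

*Proof.* By symmetry, we need only prove the displayed inequalities.

*Vector mode.* Take $b_1=b_2=a=\epsilon/2$. If $M=N$, Lemma 2(a) gives $q_D\le e^aq_{D'}$ pointwise. If $M<N$, let
$$h(y)=\min_{S\subseteq D,\ d(S)=M}U(S,\varphi_y)-\eta M .$$
For each $y$, the minimum defining $V_D(\varphi_y)$ is attained either at depth less than $M$ or at depth $M$. Using Lemma 2(a) in the first case, we obtain
$$q_D(y)\le e^aq_{D'}(y)+e^{-\eta M}(2\lambda)^{-k}e^{-h(y)} .$$
Lemma 2(b) and the triangle inequality give $h(y)+h(y')\ge\|y-y'\|/\lambda$. By Lemma 1, the last term above has integral at most $e^{-\eta M}\le\theta^2$.

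*Scalar mode.* Take $b_1=a+2\kappa a$ and $b_2=2\kappa a$. Their sum is $a+\eta=\epsilon$. We may assume $\Gamma_D<\infty$, since otherwise $q_D=0$. Both inequalities hold, without the additive term, if
$$|G_D^+-G_{D'}^+|\le a\quad\text{and}\quad|G_D^--G_{D'}^-|\le a.\tag{4}$$
When $M=N$, Lemma 2(a) gives (4). So assume $M<N$.

By Lemma 2(b), the minimizers $S^\pm$ for $G_D^\pm$ satisfy $\Gamma_D\ge\eta(d(S^+)+d(S^-))$, and likewise for $D'$. Suppose $\Gamma_D<\eta M-2a$. Then both minimizers for $D$ have depth less than $M$, so $G_{D'}^\pm\le G_D^\pm+a$. It follows that $\Gamma_{D'}<\eta M$. The same argument therefore applies in the reverse direction, and (4) holds.

Suppose instead that $\Gamma_D\ge\eta M-2a$. Since $a\le\epsilon$ and $\eta\le\epsilon\le\ln(1/\theta)$,
$$\kappa\Gamma_D\ge\frac{\eta^2M}{4a}-\frac\eta2\ge2\ln(1/\theta).$$
Then $Z_D\le\theta^2$, which gives both inequalities. □

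If $\theta=0$, Lemma 3 shows that $Z_D$ and $Z_{D'}$ are both positive or both zero. Also, if $D$ passes the test, then Lemma 2(c) with $S_0=D$ and $v=R(D)$ shows that $q_D$ is the density of $\mathrm{Lap}(R(D),\lambda)$ in either mode. In particular, $Z_D=1$. So if $\theta=Z_D=Z_{D'}=0$, both runs fail the test and return $\perp$, and we are done.

In all other cases, let $\bar\nu_D=\nu_D/(Z_D+\theta)$. The output distribution on $D$ equals $\bar\nu_D$ if the test fails. It is within total variation distance $\theta$ of $\bar\nu_D$ if the test passes. The same holds for $D'$.

Since $\nu_D$ and $\nu_{D'}$ give $\perp$ equal mass, Lemma 3 yields, for every measurable $E\subseteq\mathbb R^k\cup\{\perp\}$,
$$\begin{aligned}\nu_D(E)&\le e^{b_1}\bar\nu_{D'}(E)(Z_{D'}+\theta)+\theta^2\\&\le e^{b_1}\bar\nu_{D'}(E)\big(e^{b_2}(Z_D+\theta)+\theta^2\big)+\theta^2 .\end{aligned}$$
Dividing by $Z_D+\theta$ gives $\bar\nu_D(E)\le e^\epsilon\bar\nu_{D'}(E)+(1+e^\epsilon)\theta$. Passing to the actual output distributions costs at most another $(1+e^\epsilon)\theta$. The total additive term is $2(1+e^\epsilon)\theta=\delta$. □

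## 6 RUNTIME ANALYSIS OF SHASTA

SHASTA is economical because every subset finds its probe near the start of a stream. The next lemma, proved in the Appendix, makes this precise.

**Lemma 4.** *Let $f=f(D)$, and let $T\subseteq D$ be nonempty with $1\le d(T)\le L$. A draw $X$ from $\mathcal G_{p(T),D}$ satisfies $X\subseteq T$ and $d(X)\le Kd(T)$ with probability at least $\sigma=1/(14\sqrt f\,\Phi)$.*

*Proof of Theorem 1(c).* The depth bound is part of Definition 3. There are at most $n=(L+1)^f$ subsets $T\subseteq D$ of depth at most $L$. Fix a stream. By Lemma 4, the probability that some $T$ using this stream rejects its first $j$ members is at most $ne^{-\sigma j}$. The expected number of probes taken from the stream is therefore at most
$$\sum_{j\ge0}\min\{1,ne^{-\sigma j}\}\le1+\frac{1+\ln n}\sigma=O\big(f^{3/2}\log(2L)\,\Phi\big).$$

Let $f'<2f$ be the least power of two that is at least $f$. Every $\mu(T)$ is an integer power of $2^{1/f'}$ and lies in $[\lfloor K\rfloor/f,\,2KL]$. Hence at most $1+2f\log_2(4fL)$ streams are used. The only other possible probes are $D$ and $\emptyset$. □

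### 6.1 Total Runtime for Finite Alphabets

Theorem 1 counts executions, but a direct implementation still loops over all subsets of depth at most $L$. On a finite alphabet, this loop can be avoided. We use deterministic probes on grids that become coarser with depth.

As in [12], we fix $k$ and let $\tau$ bound the time of one execution. The data is given as a histogram. We charge unit cost for operations on real numbers, and for integrating or sampling a density whose negative logarithm is a maximum of $2^k$ affine functions. Such a density has a description of constant size.

**Proposition 2.** *Let $|\mathbb D|=f$ and $K=2$. Step 1 can be replaced by a deterministic probe system for which Theorem 1(a) and (b) still hold. SHASTA then makes at most $2^{O(f)}\log(2L)$ executions, and its expected total runtime is $2^{O(f)}\big(\tau\log(2L)+\log^2(2L)\big)$.*

The proof is in the Appendix. The corresponding bound for TAHOE, for fixed $f$, is $O(\tau\Lambda^f)$ [12, Proposition 6].

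## 7 ACCURACY ANALYSIS OF SHASTA

For a $\Delta$-Lipschitz script, set $\lambda=K\Delta/\alpha$. Theorem 1(b) then gives noise ratio $\rho=K\epsilon/(2\alpha)$. Vector mode thus achieves any $\rho>2K$, and scalar mode achieves any $\rho>K$.

SHASTA also tolerates a few influential individuals, on whom the script may behave arbitrarily.

**Proposition 3.** *Let $S_0\subseteq D$ have depth $m\le M$, and let $v\in\mathbb R^k$. Suppose that every $X\subseteq S_0$ of depth at most $KL$ has $R(X)\ne\perp$ and $\|R(X)-v\|\le\alpha\lambda w(X)$. In vector mode, SHASTA returns $\perp$ with probability at most $\theta e^{\epsilon m/2}$. Its output density on $\mathbb R^k$ is at most $e^{\epsilon m}$ times that of $\mathrm{Lap}(v,\lambda)$.*

*Proof.* Fix the probes. By Lemma 2(c), $q_D$ lies between $e^{-am}$ and $e^{2\alpha m}$ times the density of $\mathrm{Lap}(v,\lambda)$. So $Z_D\ge e^{-am}$. Whether or not the test passes, the output density is at most $q_D/Z_D$, and the probability of $\perp$ is at most $\theta/Z_D$. Now use $2\alpha<a=\epsilon/2$. □

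### 7.1 The Cost of a Given Accuracy

We now show that this accuracy cannot be obtained much more cheaply. The lower bounds assume only that the error has Laplace tails.

**Definition 4.** Let $\lambda=2\rho/\epsilon$. A wrapper is *$\rho$-accurate* if, for every real-valued 1-Lipschitz script $R$, every $D$ of size $N$, and every $z\ge\lambda$,
$$\mathbb P\big(W(D,R)=\perp\ \text{ or }\ |W(D,R)-R(D)|\ge z\big)\le e^{-z/\lambda}.$$
Its *cost* is the supremum, over these scripts and datasets, of the expected number of executions.

**Theorem 2.** *Let $0<\epsilon\le1$, $0\le\delta\le(\epsilon/11)^2$, $\rho\ge1$, $|\mathbb D|\ge f$, and $N\ge\max\{f,4800\rho/\epsilon\}$. Every $\rho$-accurate wrapper that imposes $(\epsilon,\delta)$-differential privacy has cost at least $\Psi^c/22$, for an absolute constant $c>0$. The wrapper may be adaptive and may execute the script on arbitrary datasets.*

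Together, Theorems 1 and 2 answer the question from the introduction.

**Corollary 1.** *Under the hypotheses of Theorem 2, with $|\mathbb D|=f$ and $\rho\ge5$, the optimal cost $Q^\star$ satisfies*
$$\Psi^{c}/22\ \le\ Q^\star\ \le\ Cf^{5/2}\log^2\big(2f\min\{\Lambda,N\}\big)\,\Psi^{C}$$
*for absolute constants $c,C>0$. SHASTA meets the upper bound, with noise ratio $\rho$, in every output dimension.*

*Proof.* Use vector mode with $\alpha=\epsilon/5$ and $K=2\rho/5\ge2$. Then $K-1\ge\rho/5$ and $L=O(\min\{\Lambda,N\})$. Hence $\Phi\le2(1+f/(\rho L))^{5L}$. For $b>0$, the function $x\mapsto(1+b/x)^x$ increases to $e^b$, so this is at most $2\Psi^{O(1)}$. □

### 7.2 Approaching the White-Box Noise

For any $1<K<\rho$, scalar mode gives a $\rho$-accurate wrapper whose cost is at most $(K/(K-1))^f$ times the factors in Theorem 1(c). The base of this exponential grows as $\rho$ approaches 1. For wrappers that use only subsets, it has to grow at this rate.

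**Theorem 3.** *Let $\rho\ge1$ and $0<\gamma\le1$, and put $c_0=\frac15e^{-1-3\rho/\gamma}$. Let $|\mathbb D|=f\ge3$, $0<\epsilon\le1/f$, $\delta\le c_0\epsilon$, and $N\ge f\lceil3\rho/(\gamma\epsilon)\rceil$. Suppose a $\rho$-accurate wrapper imposes $(\epsilon,\delta)$-differential privacy and executes the script only on subsets of its input. Then its cost is at least $c_0(\rho-1+2\gamma)^{-(f-2)}$.*

For example, fix $\rho>1$ and let $f\to\infty$ with $\epsilon=1/f$, $\delta=f^{-4}$, and $N=f^3$. The optimal base for such wrappers then lies between $1/(\rho-1)$ and $\rho/(\rho-1)$. These bounds are asymptotically equal as $\rho\to1$. Theorems 2 and 3 are proved in the Appendix.

## 8 DISCUSSION

The guarantee that Kohli and Laskowski proved for TAHOE does not require examining every large subset. A sparse family of shared probes is enough, and the resulting wrapper also supports pure differential privacy and a constant noise ratio. Once $\Lambda$ exceeds $f/\rho$, the exponent of the cost is $\Theta(f/\rho)$, however strict the privacy parameters become.

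Some limitations remain. The exponents in Corollary 1 differ by a large constant factor, and we do not claim that the remaining factors are necessary. SHASTA examines subsets down to depth $KL$, which is deeper than TAHOE by a factor of order $K$. Finally, we bound the total runtime only for grid probes. We leave open whether the total runtime, like the number of executions, can be reduced to about $e^{O(f/\rho)}$.

## APPENDIX

### Proof of Lemma 4

Write $d=d(T)$, $g=f(T)$, $r=\lfloor Kd\rfloor\ge d$, and $p=p(T)$. By (2), the probability in question is at least $p^d\,\mathbb P(J_1+\dots+J_g\le r-d)$, where the $J_i$ are the independent geometric variables defining $\mathcal G_{p,T}$. There are $\binom{r-d+g}{g}$ nonnegative integer vectors of length $g$ with sum at most $r-d$. Each has probability at least $p^{r-d}(1-p)^g$. So the probability is at least
$$\binom{r-d+g}{g}p^r(1-p)^g .\tag{5}$$

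Let $p_0=r/(r+g)$. Since $r/g\le\mu(T)\le2^{1/g}r/g$, we have $p\ge p_0$ and $(1-p)^g\ge\frac12(1-p_0)^g$.

A binomial variable with $r+g$ trials and success probability $1-p_0$ has mean $g$, mode $g$, and variance at most $g$. By Chebyshev's inequality, it lies within $2\sqrt g$ of $g$ with probability at least $3/4$. That range contains at most $5\sqrt g$ integers, so
$$\binom{r+g}{g}p_0^r(1-p_0)^g\ge\frac1{7\sqrt g}.$$
Thus (5) is at least $1/(14\sqrt f\,\Pi)$, where
$$\Pi=\frac{\binom{r+g}{g}}{\binom{r-d+g}{g}}=\prod_{j=1}^g\Big(1+\frac d{r-d+j}\Big)\le\prod_{j=0}^{f-1}\Big(1+\frac1{K-1+j/L}\Big).$$
The inequality uses $r+1\ge Kd$, $d\le L$, and $g\le f$.

Each factor on the right is at most $K/(K-1)$. Moreover, the logarithms of the factors with $j\ge1$ sum to at most
$$\int_0^f\frac{dx}{K-1+x/L}=L\ln\Big(1+\frac f{(K-1)L}\Big).$$
Hence $\Pi\le\Phi$. □

### Proof of Proposition 2

Let $s(d)$ be the least $s\in\{1,2,4,\dots\}$ with $d<3fs$. Call $X$ a *grid point* if $0\le d(X)\le2L$ and all multiplicities in $X$ are divisible by $s(d(X))$. Let $P(S)$ consist of the grid points contained in $S$. Then (P1) holds.

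To check (P2), write $d=d(S)$. If $d<f$, then $S$ is itself a grid point. Otherwise, let $s$ be the largest power of two with $fs\le d$, and round the multiplicities of $S$ down to multiples of $s$. The result $X$ has $d(X)<d+fs\le\min\{2d,3fs\}$. So $s(d(X))$ divides $s$, and $X$ is a suitable grid point. This system does not depend on $D$, so the proofs of Theorem 1(a) and (b) apply to it.

*Executions.* The function $s(d)$ takes $O(\log(2L))$ values for $d\le2L$. A grid point in $D$ with $s(d(X))=s$ arises by rounding $D$ down to multiples of $s$ and then deleting fewer than $3f$ blocks of $s$ equal rows. There are at most $\binom{4f}{f}$ ways to do this, and they can be listed directly.

*Scores.* Group the subsets $S\subseteq D$ of depth at most $M$ by the pair $(s,C)$, where $s=s(d(S))$ and $C$ is $S$ rounded down to multiples of $s$. Since $d(C)<4fs$, there are $n=2^{O(f)}\log(2L)$ candidate pairs.

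Every grid point in $S$ has depth at least $d(S)$, so its multiplicities are divisible by $s$ and it lies in $C$. Thus $P(S)$ is constant on each group, and only the least depth in the group matters for $V_D$.

The subsets of $D$ that round to $C$ form a box of histograms, so their depths fill an interval of integers. Intersecting it with the interval $\{d\le M:s(d)=s\}$ gives the least depth in the group, or shows that the group is empty. Hence $V_D$ is a minimum of at most $n$ explicit terms. Each term is a maximum over at most $2^{O(f)}\log(2L)$ probes. This suffices for scalar mode.

*Sampling in vector mode.* We have $q_D=\max_iq_i$, with one function $q_i$ per nonempty group. Discard those that are identically zero, and return $\perp$ if none remain. As in [12], write $\|v\|=\max_{u\in\{-1,1\}^k}u\cdot v$. One pass over the probes then expresses $-\ln q_i$ as a maximum of $2^k$ affine functions.

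Now repeat the following round. Choose $\perp$ with weight $\theta$, or an index $i$ with weight $\int q_i$. If $\perp$ is chosen, return it. Otherwise, draw $y$ with density proportional to $q_i$, and return it with probability $\max_jq_j(y)/\sum_jq_j(y)$. The returned value has distribution proportional to $\nu_D$. A round takes time $O(n)$ and returns with probability at least $1/n$, so the expected time is $O(n^2)$. □

### A Splicing Lemma

Both lower bounds use the following lemma.

**Lemma 5.** *Let $W$ impose $(\epsilon,\delta)$-differential privacy on a finite alphabet, and let $D,D'$ differ by $t$ replacements. For scripts $R,R'$, let $\chi(X)$ and $\chi'(X)$ be the probabilities that the runs $W(D,R)$ and $W(D',R')$ execute their scripts on $X$. Put*
$$\xi=\sum_{X:\,R(X)\ne R'(X)}\min\{\chi(X),\chi'(X)\}.$$
*Then for every measurable $E$,*
$$\mathbb P(W(D',R')\in E)\le e^{\epsilon t}\big(\mathbb P(W(D,R)\in E)+\xi+\delta/\epsilon\big).$$

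*Proof.* Define a script $H$ by $H(X)=R'(X)$ if $\chi'(X)>\chi(X)$, and $H(X)=R(X)$ otherwise. With the same coins, $W(D,H)$ and $W(D,R)$ agree unless the latter executes its script at a point where $H\ne R$. This has probability at most $\xi_1=\sum_{X:H(X)\ne R(X)}\chi(X)$. Likewise, $W(D',H)$ and $W(D',R')$ agree except with probability at most $\xi_2=\sum_{X:H(X)\ne R'(X)}\chi'(X)$. By the choice of $H$, we have $\xi_1+\xi_2=\xi$.

Applying Definition 1 $t$ times to the script $H$ gives
$$\mathbb P(W(D',H)\in E)\le e^{\epsilon t}\,\mathbb P(W(D,H)\in E)+\delta\frac{e^{\epsilon t}-1}{e^\epsilon-1}.$$
The last term is at most $e^{\epsilon t}\delta/\epsilon$. Combining the three estimates proves the lemma. □

### Proof of Theorem 2

We may assume $|\mathbb D|=f$, by considering only scripts that ignore rows outside a fixed set of $f$ values. Let $Q$ be the cost and $n=\lfloor f/2\rfloor$. We prove the bound with $c=1/14400$.

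First, $Q\ge1/2$. Indeed, on coins for which $W$ makes no execution, it errs by at least $2\lambda$ on one of the constant scripts $0$ and $4\lambda$, or it returns $\perp$. Such coins therefore have probability at most $2e^{-2}$. If $n<1200\rho$, then $\Psi^c\le e^{cf/\rho}<2$ and we are done. So assume $n\ge1200\rho$.

*The datasets.* Put
$$h=\Big\lfloor\min\Big\{\frac\Lambda2,\frac n{1200\rho}\Big\}\Big\rfloor,\qquad s=\Big\lceil\frac1{\epsilon h}\Big\rceil,\qquad t=sh,\qquad r=12\rho t .$$
Since $\Lambda\ge4/\epsilon$, we have $h\ge1$. One of the following cases holds:

- (i) $h=\lfloor\Lambda/2\rfloor\ge\Lambda/4\ge1/\epsilon$, and so $s=1$;
- (ii) $h\ge n/(2400\rho)$, and so $sn\le n+2400\rho/\epsilon$.

In both cases $sn\le N$. Also $1\le\epsilon t\le1+\epsilon h$, which gives $e^{\epsilon t}\delta/\epsilon\le e\sqrt\delta/\epsilon\le1/4$.

Choose $n$ disjoint pairs of values. For $b\in\{0,1\}^n$, let $D_b$ contain $s$ copies of the member of pair $i$ selected by $b_i$, for each $i$. Add $N-sn$ further copies of a fixed value. We measure distance between datasets by the L1 distance of their histograms. Then $\|D_b-D_{b'}\|=2s\|b-b'\|$.

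*Nearby datasets share executions.* The script $R_b(X)=\max\{0,r-\|X-D_b\|\}$ is 1-Lipschitz. For $\|b-b'\|=h$, apply Lemma 5 to the runs $W(D_b,0)$ and $W(D_{b'},R_{b'})$, with $E=[r/2,\infty)$. Since $r/2=3\epsilon t\lambda$, accuracy gives
$$1-e^{-3\epsilon t}\le e^{-2\epsilon t}+e^{\epsilon t}\xi(b,b')+\tfrac14 .$$
As $1\le\epsilon t\le1+h$, it follows that
$$\xi(b,b')\ge\tfrac12e^{-1-h}.\tag{6}$$

*Each execution is rarely shared.* Let $\chi_b(X)$ be the sum of the probabilities of an execution on $X$ in the runs $W(D_b,0)$ and $W(D_b,R_b)$. Then $\sum_X\chi_b(X)\le2Q$.

Let $I_X=\{b:\|X-D_b\|\le r+2t\}$. This set has diameter at most $(r+2t)/s\le14\rho h$. If $R_{b'}(X)\ne0$ and $\|b-b'\|=h$, then both $b$ and $b'$ lie in $I_X$. Therefore
$$\xi(b,b')\le\sum_X\mathbf 1[b,b'\in I_X]\min\{\chi_b(X),\chi_{b'}(X)\}.$$

Choose $b$ uniformly, and obtain $b'$ by flipping a uniformly random set of $h$ coordinates. Fix a point $o_X$ in each nonempty $I_X$. Bound each minimum by the term for whichever of $b,b'$ is farther from $o_X$. Since $(b,b')$ and $(b',b)$ have the same distribution,
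$$\mathbb E\,\xi\le2\,\mathbb E\sum_{X:\,b\in I_X}\chi_b(X)\,\mathbf 1\big[\|b'-o_X\|\le\|b-o_X\|\big].$$

Condition on $b$, and fix $X$ with $b\in I_X$. The indicator is nonzero only if at least $\lceil h/2\rceil$ of the flips fall among the at most $14\rho h<n$ coordinates where $b$ differs from $o_X$. Draw the flips in random order and take a union bound over which $\lceil h/2\rceil$ of them do so. The probability is at most $2^h(14\rho h/n)^{h/2}$. Hence
$$\mathbb E\,\xi\le4Q\,(56\rho h/n)^{h/2}.$$

*Conclusion.* Put $u=n/(\rho h)\ge1200$. Comparing the last bound with (6), and using $56e^2<414$ and $8e<22$, we obtain
$$Q\ge\tfrac1{22}(u/414)^{h/2}.$$
For $u\ge1200$, we have $u/414\ge(1+3u)^{1/8}\ge e$. Also $f\le3n$. In case (i),
$$22Q\ge\big(1+f/(\rho h)\big)^{h/16}\ge\Psi^{1/64}.$$
In case (ii), $22Q\ge e^{h/2}\ge e^{f/(14400\rho)}\ge\Psi^{c}$. □

### Proof of Theorem 3

Let $Q$ be the cost, and put $t=\lceil3\rho/(\gamma\epsilon)\rceil$ and $r=(\rho+\gamma)t$. Then $c_0\le e^{-\epsilon t}/5$ and $f/t\le\gamma$.

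Let $D$ contain at least $t$ copies of each of the first $f-1$ values, and no copy of the last. Let $u$ be a vector of $f-1$ nonnegative integers with sum $t$. Form $D_u$ from $D$ by deleting $u_i$ copies of value $i$, for each $i$, and adding $t$ copies of the last value. Then $D\cap D_u=D-u$.

Consider the 1-Lipschitz scripts $R'(X)=\max\{0,r-d(X)\}$ and $R=-R'$, and the event $E=(r-\lambda,\infty)$. Since $r\ge\lambda$, accuracy gives
$$\mathbb P(W(D_u,R')\in E)\ge1-e^{-1},\qquad\mathbb P(W(D,R)\in E)\le e^{1-2r/\lambda}\le e^{-\epsilon t-2}.$$
By Lemma 5, $e^{\epsilon t}\xi\ge1-e^{-1}-e^{-2}-\frac15>\frac15$. Thus $\xi\ge c_0$.

Only subsets of $D-u$ can be executed in both runs, and the scripts differ only at depths less than $r$. Let $\chi$ denote the execution probabilities for $W(D,R)$, which do not depend on $u$. For every $u$, we have
$$c_0\le\sum_{X\subseteq D-u,\ d(X)<r}\chi(X).\tag{7}$$

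Choose $u$ uniformly from its $\binom{t+f-2}{f-2}$ possible values. Fix $X=D-v$ with $\|v\|<r$. If $X\subseteq D-u$, then $v-u$ is a nonnegative integer vector with sum $\|v\|-t\le r-t$, and it determines $u$. Therefore
$$\mathbb P(X\subseteq D-u)\le\prod_{j=1}^{f-2}\frac{r-t+j}{t+j}\le\Big(\frac{r-t+f}t\Big)^{f-2}\le(\rho-1+2\gamma)^{f-2}.$$
Averaging (7) over $u$ and using $\sum_X\chi(X)\le Q$ gives $c_0\le Q(\rho-1+2\gamma)^{f-2}$. □
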